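\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{Network Utility Maximization under\\ Adversarial Bursts of Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Modiano compared causal network control with an oracle whose backlog peaks at $V_T$ over a horizon $T$, and left a gap between $\Omega(V_T)$ and $O(\sqrt{TV_T})$. We show that the cost of causality depends on how often the oracle's queues rise, as well as on how high. Let a concave function $V(k)$ bound the total rise of each oracle queue over any $k$ disjoint intervals, with single slots restricted only by a unit bound on rates. For every such $V$ and any fixed number $N\ge2$ of queues, the minimax value of utility regret plus queue length is $\Theta(\sum_{j\ge0}2^{-j}V(4^j))$, in the worst case over networks with possibly infinite event sets. The value is attained by a new algorithm, which replaces each queue length in Drift-plus-Penalty by a mixture of $O(\log T)$ finite virtual buffers. It has one scalar parameter, and none when the utility is constant. If the oracle's queues rise by at most $L^H$ in any $L$ slots, the optimal rate is $\sqrt T$ for $H<1/2$, $\sqrt T\log T$ for $H=1/2$, and $T^H$ for $H>1/2$. Thus $O(V_T)$ is attainable in all networks exactly when $H>1/2$. With constant utility, the worst-case backlog of Drift-plus-Penalty is $\Theta(T^{1/(2-H)})$, which is polynomially suboptimal for every $0<H<1$.
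\end{abstract}

\section{Introduction}
Queue-based policies such as MaxWeight \cite{TE} and Drift-plus-Penalty \cite{neely} are well understood when traffic and channels are i.i.d.\ or Markovian. Measured traffic, however, is bursty over a wide range of time scales \cite{leland}, and an attacker need not follow any statistical law. In such settings a natural benchmark is an oracle that sees the whole input in advance.

Liang and Modiano \cite{LM} proposed to measure the difficulty of an input by the peak backlog $V_T$ of this oracle. They proved that utility regret plus queue length can be forced to be $\Omega(V_T)$. They also showed that a Tracking Algorithm keeps both at $O(\sqrt{TV_T})$, and asked for a policy that closes the gap. The Tracking Algorithm needs a finite set of network events, and its bound grows with the size of that set, which is typically exponential in the number of users. Behind their question lies a basic one: \emph{when can a practical causal policy do as well as the oracle, and how much must it lose otherwise?}

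The peak alone cannot answer this question. An oracle whose backlog climbs to $V_T$ once has the same peak as one whose backlog does so $T/V_T$ times, but the second has many more chances to use its foresight. We therefore record, for every $k$, the largest total rise $V(k)$ of an oracle queue over $k$ disjoint time intervals. The peak is $V(1)$. We prove that the worst-case cost of causality has the order of the series
\begin{equation}\label{eq:Gamma}
\Gamma(V)=\sum_{j\ge0}2^{-j}\,V(4^j).
\end{equation}

\subsection{Main Results}
Arrivals and services are at most one unit per slot, and the number of queues is fixed. A \emph{budget} is a concave bound $V$ that places no further restriction on single slots (Definition \ref{def:budget}).

\noindent$\bullet$ For every budget, regret plus queue length is $\Omega(\Gamma(V))$ in the worst case under any causal policy (Theorem \ref{thm:lower}). The network is a downlink with two users and a continuum of possible rates.

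\noindent$\bullet$ A new Multi-Buffer Algorithm keeps regret plus queue length at $O(\Gamma(V))$ in every network (Theorem \ref{thm:main} and Corollary \ref{cor:minimax}). No logarithmic factor is lost, and the constant does not depend on the event set or the action sets. In each slot it solves one problem of the same form as Drift-plus-Penalty. Its only parameter is the utility weight, which is set to $\Gamma(V)$. Regret and queue length are separately $O(\Gamma(V))$ if leftover backlog has bounded marginal utility. A variant that knows nothing about $V$ loses a factor $O(\sqrt{\log T})$ (Theorem \ref{thm:free}).

\noindent$\bullet$ With constant utility, the worst-case backlog of Drift-plus-Penalty is $\Theta(\max_k\min\{V(k),T/k\})$ (Theorem \ref{thm:dpp}). For power-law budgets with exponent $0<H<1$, this exceeds the optimum by a power of $T$. The optimum itself has a phase transition at $H=1/2$, above which it has the order of the allowed oracle peak (Table \ref{tab}).

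\noindent$\bullet$ Suppose that the events are random, with arbitrary dependence, and that under some schedule the excess input over $L$ slots has second moment $O(L^{2H})$, where $H>1/2$. With constant utility the algorithm has expected peak backlog $O(T^H)$ without knowing $H$ or $T$ (Theorem \ref{thm:stoch}). This order cannot be improved even for a single queue.

\subsection{Related Work}
Deterministic traffic envelopes are due to Cruz \cite{cruz}, and window constraints underlie adversarial queueing theory \cite{AQT}. Andrews and Zhang \cite{AZ} let the adversary control the channels. They introduced tracking for finite rate sets and proved instability results for infinite ones. Neely \cite{universal} analyzed Drift-plus-Penalty on arbitrary sample paths against policies that look ahead over a frame. The peak-backlog model is from \cite{LM,LM2}. The guarantees in \cite{universal,LM,LM2} describe the benchmark by one window length or one peak.

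Braverman \emph{et al.} \cite{brav} studied bandits with one knapsack against benchmarks that spend at a nearly even pace. They obtained nearly matching bounds with a $\sqrt{WT}$ term for windows of length $W$, using summation by parts for the upper bound and random-walk rewards for the lower bound. This is the closest precedent for the single-scale case of our results. Our lower bound also uses a random walk, which the oracle exploits at all scales at once.

Sharifnassab, Tsitsiklis and Golestani \cite{STG} considered a fixed finite set of service vectors. They showed that MaxWeight stays near its fluid path, within a network-dependent multiple of the cumulative arrival fluctuation. In our model the service options vary adversarially, and MaxWeight can then be far from the oracle. Finite-time minimax bounds for independent arrivals are given in \cite{LTX}. The scaling of one queue with self-similar input is due to Norros \cite{norros}.

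Several of our tools have roots elsewhere. Estimating the integral of one rough path against another scale by scale goes back to Young \cite{young}. Vovk \cite{vovk} combined trading strategies at many scales to profit from price paths that oscillate too much. Our mixing weights are those of follow-the-regularized-leader with a doubling trick \cite{SS}. In terms of an envelope $\varphi$, the series \eqref{eq:Gamma} has the order of $\sqrt T\sum_{L\le T}\varphi(L)L^{-3/2}$, an expression familiar from martingale approximation of stationary sequences \cite{MW,PU}. Our proofs do not rely on the results of these papers.

\subsection{Organization of this Paper}
Section \ref{sec:model} gives the model. Section \ref{sec:burst} contains the lower bound and the analysis of the two algorithms. Section \ref{sec:power} treats power-law bursts, and Section \ref{sec:end} concludes. The appendices contain the full proofs of the theorems.

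\section{System Model}\label{sec:model}
We use the model of \cite{LM}, with traffic measured in units of the maximum rate. There are $N$ queues and slots $t=0,\dots,T-1$. In slot $t$ the controller sees a network event $\omega_t$ and chooses an action $\alpha_t\in\mathcal D_{\omega_t}$. The pair determines a utility $U(\alpha_t,\omega_t)$, arrivals $a_i(t)\in[0,1]$ and offered services $b_i(t)\in[0,1]$. Actions may include admission control, routing, scheduling and power allocation. We call $x_i(t)=x_i(\alpha_t,\omega_t)=a_i(t)-b_i(t)$ the \emph{net input}. The queues start empty and follow
\[
Q_i(t+1)=[Q_i(t)+x_i(t)]^+ .
\]
A \emph{network} consists of the event set, the action sets and the maps $U,a,b$. We assume neither finiteness nor convexity, only that the per-slot maxima in the algorithms are attained.

A \emph{schedule} is any sequence of admissible actions, possibly chosen with knowledge of all events. A \emph{causal} policy uses only the events seen so far and its own random bits. The oracle solves
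\[
\textbf{NUM:}\qquad \max\ \sum_{t=0}^{T-1}U(\alpha_t,\omega_t)\quad\text{subject to}\quad Q_i(T)=0\ \text{ for all } i .
\]
The constraint says that everything that enters a queue leaves it within the horizon.

\subsection{Asymptotic Notations}
Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on $N$ and on the parameters $c$, $\kappa$ and $H$ introduced below. Unless stated otherwise, they depend on nothing else. An \emph{interval} is a possibly empty set of consecutive slots, and $x(I)=\sum_{t\in I}x(t)$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Performance Metrics}
The utility regret of a policy against a schedule $\alpha^\circ$ is
\[
\R_T(\alpha^\circ)=\sum_{t=0}^{T-1}\big[U(\alpha^\circ_t,\omega_t)-U(\alpha_t,\omega_t)\big].
\]
We write $\R_T$ when $\alpha^\circ$ is optimal for NUM. The peak of queue $i$ is
\[
M_i=\max_{t\le T}Q_i(t)=\max_I x_i(I),
\]
where the second form follows by unrolling the queue recursion. As in the lower bounds of \cite{LM}, the tradeoff is measured by $\R_T+c\sum_iQ_i(T)$ for a fixed $c>0$. Our upper bounds hold with $M_i$ in place of $Q_i(T)$.

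Regret can be negative, because a policy may admit traffic that it never serves. To bound the two terms separately, we sometimes assume that leftover backlog has bounded marginal utility. This means that, for some $\kappa\ge0$, every schedule satisfies
\begin{equation}\label{eq:kappa}
-\R_T\le\kappa\sum_iQ_i(T).
\end{equation}
Constant utility gives $\kappa=0$. The condition also holds in a single-hop network in which admissions $a_i(t)\in[0,A_i(t)]$ are chosen independently of services and $U$ is $\kappa$-Lipschitz in each $a_i$. Indeed, rejecting the last $Q_i(T)$ units admitted to each queue $i$ makes any schedule feasible for NUM.

\section{Burst-Constrained Adversary Model}\label{sec:burst}
\begin{definition}[Burst Profile]
For a sequence $x$ and an integer $k\ge0$, let
\[
V_x(k)=\max\{x(I_1)+\dots+x(I_k):\ I_1,\dots,I_k\text{ are disjoint intervals}\}.
\]
\end{definition}
A queue with net input $x$ has peak $V_x(1)$. The profile is nondecreasing and at most $T$. Keeping the best $k$ of $n$ intervals shows that
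\begin{equation}\label{eq:sub}
V_x(n)\le\max\{1,n/k\}\,V_x(k)\qquad(k\ge1).
\end{equation}

\begin{definition}[Burst-Constrained Dynamics]\label{def:budget}
A \emph{budget} is a concave nondecreasing function $V$ on $[0,\infty)$ with $V(0)=0$ and $V(k)=T$ for $k\ge T$. An event sequence \emph{obeys $V$} if NUM has an optimal solution whose net inputs satisfy $V_{x_i^*}(k)\le V(k)$ for all $i$ and $k$.
\end{definition}
The normalization $V(T)=T$ leaves single slots unrestricted. It gives $V(k)\ge\min\{k,T\}$. The two terms of \eqref{eq:Gamma} on either side of $4^j=T$ then show that $\Gamma(V)\ge\sqrt T$.

The \emph{envelope} of $V$ is $\varphi(L)=(L/T)\,V(T/L)$, with $\varphi(0)=0$. It is concave and nondecreasing, and $\varphi(L)=L$ for $L\le1$. A sequence \emph{obeys the envelope} if some optimal solution satisfies
\begin{equation}\label{eq:env}
x_i^*(I)\le\varphi(|I|)\quad\text{for every queue $i$ and interval $I$}.
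\end{equation}
This is a constraint in the style of \cite{cruz}, placed on the oracle's net input. By concavity it implies $V_{x_i^*}(k)\le k\varphi(T/k)=V(k)$. Our upper bounds hold for all sequences that obey $V$, and our lower bounds use only sequences that obey \eqref{eq:env}. The two classes therefore have the same rates.

\subsection{Lower Bound on the Tradeoffs}
The \emph{two-user downlink} has events $(A_1,A_2,S_1,S_2)\in[0,1]^4$. The controller admits $a_i\in[0,A_i]$ and gives a fraction $s\in[0,1]$ of the slot to user 1. The service is $b=(sS_1,(1-s)S_2)$ and the utility is $a_1+a_2$.

\begin{theorem}\label{thm:lower}
Let $T\ge8$ and let $V$ be a budget. For every causal policy on the two-user downlink, possibly randomized, there is an event sequence obeying the envelope of $V$ on which
\[
\E\big[\R_T+Q_1(T)+Q_2(T)\big]\ge10^{-6}\,\Gamma(V).
\]
On this sequence the oracle admits all traffic, so $\R_T\ge0$.
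\end{theorem}
\begin{proof}
The ratio of the channel rates follows a random walk. The oracle gains capacity by favoring each user when its channel is relatively good, and it does so at every dyadic time scale. The adversary later injects exactly the traffic that this gain can carry. A causal policy gains nothing in expectation, so the extra traffic is rejected or stays in its queues. Appendix \ref{ap:lower} gives the full proof.
\end{proof}
The theorem covers policies that never reject traffic. It is therefore also a lower bound on backlog for pure scheduling with constant utility.

\subsection{Algorithm Performance in Burst-Constrained Networks}
Both algorithms assign a price $\lambda_i(t)\ge0$ to each queue and choose
\begin{equation}\label{eq:action}
\alpha_t\in\arg\max_{\alpha\in\mathcal D_{\omega_t}}\Big\{\beta U(\alpha,\omega_t)-\sum_i\lambda_i(t)\,x_i(\alpha,\omega_t)\Big\},
\end{equation}
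where $\beta\ge0$ is the utility weight. They differ only in the prices.

\subsubsection{Drift-plus-Penalty Algorithm}
Here $\lambda_i(t)=Q_i(t)$. With constant utility the algorithm is MaxWeight, whatever the value of $\beta$. Define
\[
\Lambda(V)=\max_{k=1,2,\dots}\ \min\{V(k),\,T/k\}.
\]

\begin{theorem}\label{thm:dpp}
Let the utility be constant and let $V$ be a budget. On every sequence obeying $V$, Drift-plus-Penalty has $M_i\le6N\Lambda(V)$ for all $i$. Conversely, there is a two-queue network, with an infinite event set and two actions per event, in which for every $T\ge10^5$ some sequence obeying the envelope of $V$ forces $Q_1(T)+Q_2(T)\ge2^{-13}\Lambda(V)$.
\end{theorem}
\begin{proof}
The upper bound decomposes the queue trajectory into level sets. For the lower bound, the adversary swings the queue vector back and forth in phase with the oracle's bursts. See Appendix \ref{ap:dpp}.
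\end{proof}

\subsubsection{Multi-Buffer Algorithm}
Rule \eqref{eq:action} implies, for every schedule $\alpha^\circ$ with net inputs $x_i^\circ$,
\begin{equation}\label{eq:basic}
\beta\R_T(\alpha^\circ)+\sum_i\sum_t\lambda_i(t)x_i(t)\le\sum_i\sum_t\lambda_i(t)x_i^\circ(t).
\end{equation}
We call $\sum_t\lambda x$ the \emph{gain} of a pricing rule and $\sum_t\lambda x^\circ$ its \emph{exposure}. Every swing of the price can add to the exposure. When $\lambda=Q$, the gain is $Q(T)^2/2+O(T)$, so the swings earn nothing in return.

A finite buffer behaves differently. If the price is the content of a buffer of size $h$, each unit of overflow adds $h$ to the gain. The same overflow measures how much the input swings at amplitude $h$. Algorithm \ref{alg} runs buffers of all dyadic sizes and shifts weight toward those with the largest product of size and overflow. The buffers are counters, and no real traffic is dropped when they overflow.

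\begin{algorithm}[ht]
\caption{Multi-Buffer prices (one copy per queue)}\label{alg}
\begin{algorithmic}[1]
\FOR{epochs $J=1,2,\dots$}
\STATE Set the scale $\rho=2^J$. For $j=1,\dots,J$, set the size $h_j=2^{-j}\rho$, the content $z_j=0$, the overflow $F_j=0$ and the score $y_j=0$.
\WHILE{$\max_j y_j<1$}
\STATE Let $\nu\ge0$ be the least number with $\sum_j[y_j-\nu]^+\le1$. Set $p_j=[y_j-\nu]^+$.
\STATE Use the price $\lambda=\sum_jp_jz_j$ in \eqref{eq:action} for one slot, and observe this queue's net input $x$.
\STATE For each $j$, set $F_j\leftarrow F_j+[z_j+x-h_j]^+$, then $z_j\leftarrow\min\{h_j,[z_j+x]^+\}$ and $y_j\leftarrow h_jF_j/\rho^2$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

An epoch of scale $\rho$ lasts at least $2\rho$ slots, so each queue stores $O(\log T)$ numbers. The pricing rule uses neither $T$ nor $V$.

\begin{theorem}\label{thm:main}
In any network, for every $\beta\ge0$, every horizon $T$, every event sequence and every schedule $\alpha^\circ$, the Multi-Buffer Algorithm satisfies
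\[
\beta\,\R_T(\alpha^\circ)+\frac1{1296}\sum_{i}M_i^2\ \le\ 288\sum_i\Gamma(V_{x_i^\circ})^2+3NT .
\]
\end{theorem}
\begin{proof}
Up to a constant per slot, a completed epoch of scale $\rho$ has gain at least $\rho^2/3$ and exposure at most $4\rho\,\Gamma(V_{x_i^\circ})$. The real queue grows by at most $3\rho$ during it. Summing over epochs and applying \eqref{eq:basic} gives the result. See Appendix \ref{ap:main}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $N\ge2$ and $c>0$. For every $T\ge8$ and every budget $V$,
\[
\sup_{\text{networks}}\ \inf_{\text{causal policies}}\ \sup_{\text{sequences obeying }V}\ \E\Big[\R_T+c\sum_iQ_i(T)\Big]=\Theta\big(\Gamma(V)\big).
\]
The Multi-Buffer Algorithm with $\beta=\Gamma(V)$ attains this order. Its regret is at most $291N\,\Gamma(V)$, and under \eqref{eq:kappa} it also has $\sum_iM_i=O(\Gamma(V))$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}, with $N-2$ idle queues added and a factor $\min\{1,c\}$. For the upper bound write $\Gamma=\Gamma(V)$. Since $T\le\Gamma^2$, the right side in Theorem \ref{thm:main} is at most $291N\Gamma^2$. Divide by $\beta=\Gamma$ and use $cM_i\le M_i^2/(1296\,\Gamma)+324c^2\Gamma$. This gives
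\[
\R_T+c\sum_iM_i\le N(291+324c^2)\,\Gamma\qquad\text{for all }c\ge0 .
\]
The last two claims follow by taking $c=0$ and $c=\kappa+1$.
\end{proof}

We note three consequences. First, with constant utility $\beta$ has no effect. One deterministic policy is then order-optimal for all budgets and all horizons simultaneously.

Second, a causal policy can match the allowed oracle peak $V(1)$ in all networks if and only if $\Gamma(V)=O(V(1))$. It suffices that $V(k)\le V(1)k^{q}$ for all $k\ge1$ and some fixed $q<1/2$; the constant then depends on $q$.

Third, other points of the tradeoff are available without \eqref{eq:kappa}. If $0\le U\le1$, then $\R_T\ge-T$, and Theorem \ref{thm:main} gives regret $O(\Gamma^2/\beta)$ and peak backlog $O(\Gamma+\sqrt{\beta T})$ for every $\beta>0$.

\subsection{Discussions}
\subsubsection{Relationship between Adversary Models}
In the $V_T$-constrained model of \cite{LM}, the oracle's total backlog never exceeds $V_T$. Let $2\le V_T\le T$. Every such sequence obeys the budget $\min\{kV_T,T\}$. Conversely, every two-queue sequence obeying $\min\{kV_T/2,T\}$ is $V_T$-constrained. Both budgets have $\Gamma=\Theta(\sqrt{TV_T})$. Over all networks, the gap in \cite{LM} therefore closes at its upper end. Both budgets also have $\Lambda=\Theta(\sqrt{TV_T})$, so a constraint on the peak alone hides the difference between the two algorithms.

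Theorem \ref{thm:lower} uses a number of distinct events that grows with $T$. It does not determine the best rate for a fixed finite event set, which is the setting of the Tracking Algorithm.

\subsubsection{Choosing Parameters for the Multi-Buffer Algorithm}
If no estimate of $\Gamma(V)$ is available, the scale of each queue can take its place. In the \emph{normalized} algorithm, the first epoch has the least scale $2^J\ge\max\{2,\sqrt T\}$. The action maximizes
\[
U(\alpha,\omega_t)-48c\sum_i\frac{\lambda_i(t)}{\rho_i(t)}\,x_i(\alpha,\omega_t),
\]
where $\rho_i(t)$ is the current scale of queue $i$. Only $T$ and the weight $c$ in the objective are needed.

\begin{theorem}\label{thm:free}
For any network, event sequence and schedule $\alpha^\circ$, put $G_i=\Gamma(V_{x_i^\circ})+\sqrt T$. The normalized algorithm satisfies
\[
\R_T(\alpha^\circ)+c\sum_iM_i\le6672\,c\sum_iG_i\sqrt{\log_2(2G_i/\sqrt T)} .
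\]
\end{theorem}
\begin{proof}
After normalization, $m$ epochs have total exposure $O(\sqrt m\,G_i)$, while their gain grows geometrically in $m$. See Appendix \ref{ap:free}.
\end{proof}

\section{Power-Law Bursts}\label{sec:power}
\subsection{Adversarial Inputs}
Fix $0<H<1$, and let each oracle queue have net input at most $L^H$ over any $L\ge1$ slots. This is the envelope of the budget $V(k)=T^H\min\{k,T\}^{1-H}$. The allowed peak is $T^H$, and
\[
\Gamma(V)=T^H\sum_{j:\,4^j\le T}2^{j(1-2H)}+\Theta(\sqrt T),\qquad \Lambda(V)=\Theta\big(T^{1/(2-H)}\big).
\]
Corollary \ref{cor:minimax} and Theorem \ref{thm:dpp} give the last two rows of Table \ref{tab}. Since $1/(2-H)>\max\{H,1/2\}$, Drift-plus-Penalty loses a power of $T$ for every $H$.

\begin{table}[ht]
\caption{Worst-case regret plus queue length under the envelope $L^H$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
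 & $0<H<1/2$ & $H=1/2$ & $1/2<H<1$\\\hline
Tracking bound of \cite{LM} (constant grows with the number of events) & $O(T^{(1+H)/2})$ & $O(T^{3/4})$ & $O(T^{(1+H)/2})$\\\hline
Drift-plus-Penalty (constant utility) & $\Theta(T^{1/(2-H)})$ & $\Theta(T^{2/3})$ & $\Theta(T^{1/(2-H)})$\\\hline
Optimum, attained by the Multi-Buffer Algorithm & $\Theta(\sqrt T)$ & $\Theta(\sqrt T\log T)$ & $\Theta(T^H)$\\\hline
\end{tabular}
\end{table}

With spare capacity, the result extends to an infinite horizon. The exponent is the one found in \cite{norros} for a single queue with fractional Brownian input.

\begin{corollary}
Let $1/2<H<1$ and $0<\epsilon\le1$ be known. Suppose that an infinite event sequence admits a schedule with $x_i^\circ(I)\le|I|^H-\epsilon|I|$ for all $i$ and $I$. Then a causal policy keeps every queue at $O(\epsilon^{-H/(1-H)})$ at all times. This order is optimal as $\epsilon\to0$.
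\end{corollary}
\begin{proof}
Run the algorithm with $\beta=0$ on the net inputs $(x_i+\epsilon)/2\in[-1,1]$, and restart it every $\tau$ slots. By Theorem \ref{thm:main}, every interval inside a period has $x_i(I)+\epsilon|I|\le C\tau^H$, where $C\ge1$ depends only on $N$ and $H$. Take $\tau=\lceil(C/\epsilon)^{1/(1-H)}\rceil$. Full periods then have nonpositive net input. Every interval consists of full periods and at most two partial ones, so $Q_i(t)\le2C\tau^H$. For optimality, one uncontrolled queue with $x(t)=(t+1)^H-t^H-\epsilon$ satisfies the hypothesis and reaches $\max_L(L^H-\epsilon L)=\Theta(\epsilon^{-H/(1-H)})$.
\end{proof}

\subsection{Random Inputs}
Theorem \ref{thm:main} holds on every sample path, so it applies to random inputs that obey no useful deterministic envelope. The following hypothesis is a one-sided form of the variance growth that defines the Hurst parameter. It requires no stationarity or mixing.

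\begin{theorem}\label{thm:stoch}
Let the events be random, and let $1/2<H<1$ and $\sigma\ge1$. Suppose that some schedule $\alpha^\circ$, possibly non-causal, satisfies $\E\big[([x_i^\circ(I)]^+)^2\big]\le\sigma^2|I|^{2H}$ for all $i$ and $I$. Then the Multi-Buffer Algorithm has
\[
\beta\,\E\R_T(\alpha^\circ)+\frac1{1296}\sum_i\E M_i^2=O(\sigma^2T^{2H}).
\]
\end{theorem}
\begin{proof}
Splitting intervals into dyadic blocks bounds the second moment of $\Gamma(V_{x_i^\circ})$. See Appendix \ref{ap:stoch}.
\end{proof}
With constant utility, the root mean square peak is thus $O(\sigma T^H)$. A single uncontrolled queue with net input $T^{H-1}$ in each slot shows that the exponent is sharp.

The classical guarantee is retained as well. Suppose that each $x_i^\circ(t)$ has nonpositive mean given the earlier events, as in the usual i.i.d.\ setting. Then the expected exposure is nonpositive, and \eqref{eq:basic} together with \eqref{eq:total} below gives $\beta\,\E\R_T(\alpha^\circ)+\sum_i\E M_i^2/432\le2NT$.

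\section{Conclusions}\label{sec:end}
For every budget, the series $\Gamma$ determines the minimax order of regret plus queue length over all networks. Attaining it requires only a change of prices in Drift-plus-Penalty, and queue lengths used as prices can miss it by a power of $T$. We have not determined the optimal rate for an individual network, or whether the logarithmic factor in Theorem \ref{thm:free} is necessary.

\appendices
\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
Let $n=2^K$ satisfy $T/8<n\le T/4$. Then $K\ge1$.

\emph{Step 1: splitting the envelope into scales.} Let $\psi$ interpolate $\varphi$ linearly at $0,2,4,8,\dots,n$ and be constant after $n$. It is concave and nondecreasing, and $\psi\le\varphi$. If $w_j\ge0$ is the drop in its slope at $2^j$, then
\[
\psi(L)=\sum_{j=1}^Kw_j\min\{L,2^j\},\qquad \sum_jw_j=\psi(1)\le1 .
\]
Put $\eta(L)=\varphi(L)/\sqrt L$. Since $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$,
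\[
\sum_{l=1}^K\eta(2^l)=\sum_jw_j\sum_{l=1}^K2^{-l/2}\min\{2^l,2^j\}\le6\sum_jw_j2^{j/2}.
\]
By the definition of $\varphi$ we have $\Gamma(V)=\sqrt T\sum_{j\ge0}\eta(T/4^j)$. Concavity and $T<8n$ give $\eta(T/4^j)\le3\eta(n/4^j)$. The numbers $n/4^j$ are distinct powers of two. Those that are at most $1$ contribute at most $2\le3\eta(2)$ to $\sum_j\eta(n/4^j)$. Hence
\begin{equation}\label{eq:scales}
\Gamma(V)\le12\sqrt T\sum_{l=1}^K\eta(2^l)\le72\sqrt T\sum_jw_j2^{j/2}.
\end{equation}

\emph{Step 2: a random event sequence.} Divide the first $4n$ slots into four phases of length $n$. Later slots have no arrivals and zero rates. Let $\delta=1/(16\lceil\sqrt n\rceil)$, and set $\theta_t=3/4$ for $t\le n$. From time $n$ to time $2n$, let $\theta_t$ be a symmetric random walk with steps $\pm\delta$, absorbed at $1/2$ and $1$. Afterwards keep it constant. Since $1/4$ is a multiple of $\delta$, this is a martingale in $[1/2,1]$. By Kolmogorov's inequality it is absorbed with probability at most $16n\delta^2\le1/16$.

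For each $j=1,\dots,K$, split phase 2 into blocks of length $2^j$. For a block $I$, let $\chi_I$ be $+1$ on its first half and $-1$ on its second half. Set
\[
Y_I=\sum_{t\in I}\chi_I(t)\theta_t,\qquad\text{so that }|Y_I|\le2^j/4 .
\]
Define $v^j(t)=\operatorname{sgn}(Y_I)\chi_I(t)$ for $t\in I$. Define $e^j(t)=|Y_I|/2^j$ on the $2^j$ slots that follow $I$. Both sequences are zero elsewhere. Put
\[
v=\tfrac18\sum_jw_jv^j,\qquad e=\tfrac18\sum_jw_je^j .
\]
Let $g(t)$ equal $\psi(n)/(8n)$ in phase 1, its negative in phase 4, and zero otherwise. The event in slot $t<4n$ is
\[
A_1=\theta_t/2+e(t)+g(t),\qquad A_2=1/2+g(t),\qquad S_1=\theta_t,\qquad S_2=1 .
\]
These numbers lie in $[0,1]$, because $0\le e\le1/32$ and $|g|\le1/8$. The event depends only on $\theta_0,\dots,\theta_t$.

\emph{Step 3: the oracle.} Admit all traffic and use the time share $s=1/2+v(t)$, which is admissible since $|v|\le1/8$. With $u^j(t)=e^j(t)-\theta_tv^j(t)$, the net inputs are
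\[
x_1^*=g+\tfrac18\sum_jw_ju^j,\qquad x_2^*=g+\tfrac18\sum_jw_jv^j .
\]
On a block $I$, the sequence $v^j$ sums to zero and $\theta v^j$ sums to $|Y_I|$. The sequence $e^j$ returns $|Y_I|$ over the next $2^j$ slots. A prefix sum of $u^j$ therefore involves only the unreturned part of one $|Y_I|$, which is at most $2^j/4$, and a partial sum of $\theta v^j$ over one block, which is at most $2^j/2$ in absolute value.

It follows that the prefix sums of $u^j$ and $v^j$ are at most $2^j$ in absolute value, and that they vanish before phase 2 and after phase 3. The prefix sums of $g$ are nonnegative, end at zero, and equal $\psi(n)/8=\frac18\sum_jw_j2^j$ throughout phases 2 and 3. So the prefix sums of $x_i^*$ are nonnegative and end at zero, and $Q_i^*(T)=0$. As the schedule admits everything, it is optimal for NUM.

Each term of $u^j$ and $v^j$ is at most $2$ in absolute value. Their sums over $\ell$ consecutive slots are thus at most $2\min\{\ell,2^j\}$. For an interval $I$ of length $\ell$ this gives
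\[
x_i^*(I)\le\frac{\psi(n)}{8n}\min\{\ell,n\}+\frac{2\psi(\ell)}8\le\frac{3\psi(\ell)}8\le\varphi(\ell).
\]
Every realization therefore obeys the envelope.

\emph{Step 4: a causal policy.} Let $Z_i(t)=\sum_{\tau<t}(A_i(\tau)-b_i(\tau))$ under the policy, and let $W_t=Z_1(t)+\theta_tZ_2(t)$. The regret equals the total rejected traffic. For user $i$, rejected traffic plus final backlog is at least $[Z_i(T)]^+$. Hence $\R_T+Q_1(T)+Q_2(T)\ge W_T$.

In slots $t<4n$, every time share gives $b_1+\theta_tb_2=\theta_t$. Consequently, for all $t$,
\[
W_{t+1}-W_t=e(t)+(1+\theta_t)g(t)+(\theta_{t+1}-\theta_t)Z_2(t+1).
\]
The last term has mean zero, because $Z_2(t+1)$ is determined by $\theta_0,\dots,\theta_t$ and the policy's random bits. The middle terms have total mean $\frac74\sum_tg(t)=0$. Thus
\begin{equation}\label{eq:W}
\E W_T=\E\sum_te(t)=\frac18\sum_jw_j\sum_{\text{blocks }I\text{ of length }2^j}\E|Y_I| .
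\end{equation}

\emph{Step 5: the gain in one block.} Fix a block of length $L$, and define $\tilde Y$ like $Y_I$ but from the unabsorbed walk. Then
\[
\tilde Y=-\delta\sum_{r=1}^{L-1}\min\{r,L-r\}\,\xi_r
\]
with independent uniform signs $\xi_r$. The coefficients $\min\{r,L-r\}$ sum to $L^2/4$, so $\varsigma:=(\E\tilde Y^2)^{1/2}\ge\delta L^{3/2}/4$. The bound $\E\tilde Y^4\le3\varsigma^4$ and H\"older's inequality give $\E|\tilde Y|\ge\varsigma/\sqrt3$. By Cauchy--Schwarz, the absorption event contributes at most $\varsigma/4$ to $\E|\tilde Y|$. Off that event $Y_I=\tilde Y$. Hence $\E|Y_I|\ge\varsigma/4\ge\delta L^{3/2}/16$.

There are $n/L$ blocks of length $L$, and $\delta\ge1/(32\sqrt n)$. Using \eqref{eq:W}, \eqref{eq:scales} and $\sqrt n\ge\sqrt T/3$, we obtain
\[
\E W_T\ge\frac{\sqrt n}{4096}\sum_jw_j2^{j/2}\ge\frac{\Gamma(V)}{4096\cdot3\cdot72}\ge10^{-6}\,\Gamma(V).
\]
Some realization of the walk does at least as well as this average. \hfill$\square$

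\section{Proof of Theorem \ref{thm:dpp}}\label{ap:dpp}
The next lemma is also used in Appendix \ref{ap:main}. The \emph{upward variation} of a sequence $f$ is $\sum_t[f(t+1)-f(t)]^+$.

\begin{lemma}\label{lem:layer}
Let $f(0),\dots,f(n-1)\in[0,h]$ have $f(0)=0$ and upward variation at most $u$. For every sequence $x$ and every integer $k\ge1$,
\[
\sum_{t<n}f(t)x(t)\le V_x(k)\,(h+u/k).
\]
\end{lemma}
\begin{proof}
For $\ell>0$, let the set $\{t:f(t)>\ell\}$ consist of $m(\ell)$ maximal intervals. Each begins with an upward crossing of level $\ell$, so $\int_0^hm(\ell)\,d\ell\le u$. By \eqref{eq:sub},
\[
\sum_tf(t)x(t)=\int_0^h\sum_{t:f(t)>\ell}x(t)\,d\ell\le\int_0^hV_x(m(\ell))\,d\ell\le V_x(k)\int_0^h\Big(1+\frac{m(\ell)}k\Big)d\ell .\qedhere
\]
\end{proof}

\emph{Upper bound.} Write $\Lambda=\Lambda(V)$, and let $k\le T$ be the least positive integer with $V(k)\ge T/k$. Then $T/k\le\Lambda$. If $k=1$, then $V(k)=T=\Lambda$. Otherwise $V(k)\le2V(k-1)\le2\Lambda$. Since $k\le V(k)$, we also get $T=k\cdot T/k\le2\Lambda^2$.

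Let $M=\max_{t\le T}\|Q(t)\|$. The queue recursion and rule \eqref{eq:action} give, for each $t\le T$,
\[
\tfrac12\|Q(t)\|^2\le\sum_{\tau<t}\langle Q(\tau),x(\tau)\rangle+\tfrac12NT\le\sum_{\tau<t}\langle Q(\tau),x^*(\tau)\rangle+N\Lambda^2 .
\]
Each $Q_i$ has upward variation at most $T$. Lemma \ref{lem:layer} therefore yields $M^2/2\le2N\Lambda(M+\Lambda)+N\Lambda^2$, and so $M\le6N\Lambda$.

\emph{Lower bound.} In our network, an event lists two possible net input vectors in $[-1/2,1/2]^2$. Each queue receives $1/2$ per slot, and choosing the vector $x$ gives the services $b_i=1/2-x_i$.

Since $\Lambda\ge\sqrt{T/2}\ge192$, the integer $L=\lfloor\Lambda/64\rfloor$ satisfies $L\ge3$ and $\Lambda/128\le L\le T/64$. Let $\sigma=L/(8T)$, and let $n$ be the largest multiple of $L$ with $n+L\le T$. Then $n\ge T/2\ge32L$. With $\phi_t=2\pi t/L$, define
\begin{align*}
d(t)&=\frac{(1+\sin\phi_t,\ 1-\sin\phi_t)}{\|(1+\sin\phi_t,\ 1-\sin\phi_t)\|},& q(t)&=\frac{\sigma t}2\,d(t),\\
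x^*(t)&=\sigma\cos(2\phi_t)\,(1,1)+2\sigma\sin\phi_t\,(1,-1),& x'(t)&=q(t+1)-q(t).
\end{align*}
In slot $0$ both options equal $x'(0)$. In slots $1\le t<n$ the options are $x^*(t)$ and $x'(t)$. In the next $L$ slots both equal $-4\sigma(1,1)$, and afterwards both are zero.

These options are admissible. The entries of $x^*$ are at most $3\sigma$ in absolute value, and $\sigma\le1/512$. The angle between $d(t)$ and $(1,1)$ is $\arctan\sin\phi_t$, which changes by at most $2\pi/L$ per slot. Hence $\|x'(t)\|\le\sigma/2+\pi\sigma n/L<1/2$.

Consider the schedule that picks $x^*$ whenever it is offered. Since $L\ge3$, the sequence $x^*$ sums to zero over any $L$ consecutive slots. Including slot $0$, each queue has net input at most $4\sigma\min\{\ell,L\}$ over any $\ell$ slots. The $L$ draining slots therefore empty the queues, and the schedule is optimal because the utility is constant. If $k$ attains the maximum defining $\Lambda$, then $T/L\ge T/\Lambda\ge k$. Thus
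\[
\varphi(L)/L=V(T/L)/T\ge\Lambda/T\ge4\sigma .
\]
By concavity $4\sigma\min\{\ell,L\}\le\varphi(\ell)$, so the sequence obeys the envelope.

Now consider Drift-plus-Penalty, for which $Q(1)=q(1)$. Suppose that $Q(t)=q(t)$ with $1\le t<n$. The denominator in $d(t)$ is at most $2$, and $\cos2\phi+2\sin^2\phi=1$. Hence
\[
\langle d(t),x^*(t)\rangle\ge\sigma,\qquad\text{whereas}\qquad\langle d(t),x'(t)\rangle\le\|q(t+1)\|-\|q(t)\|=\sigma/2 .
\]
The algorithm strictly prefers $x'(t)$, and $Q(t+1)=q(t+1)$ because $q(t+1)\ge0$. By induction $Q_1(n)+Q_2(n)\ge\sigma n/2$. The draining slots remove at most $8\sigma L\le\sigma n/4$. The final backlog is thus at least $\sigma n/4\ge L/64\ge2^{-13}\Lambda$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
We first analyze one epoch of one queue. Its input $x(t)\in[-1,1]$ is arbitrary and may depend on the prices.

\begin{lemma}\label{lem:epoch}
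Consider the first $n\ge1$ slots of an epoch of scale $\rho$, numbered $0,\dots,n-1$.
\begin{enumerate}
\item[(a)] Every interval $I$ of these slots has $x(I)\le3\rho$.
\item[(b)] The gain satisfies $\sum_{t<n}\lambda(t)x(t)\ge-\rho^2/72-n$. If the epoch ends with slot $n-1$, the gain is at least $\rho^2/3-n$.
\item[(c)] Every sequence $x^\circ\in[-1,1]^n$ satisfies $\sum_{t<n}\lambda(t)x^\circ(t)\le4\rho\,\Gamma(V_{x^\circ})+n$.
\end{enumerate}
\end{lemma}
\begin{proof}
An argument $t$ denotes the value at the start of slot $t$, and $\Delta f(t)=f(t+1)-f(t)$. The epoch has not ended before slot $n-1$, so
\begin{equation}\label{eq:running}
y_j(n-1)<1,\qquad\text{that is,}\qquad F_j(n-1)<\rho^2/h_j .
\end{equation}
The scores are nondecreasing in time, and hence so is the threshold $\nu$. Therefore
\begin{equation}\label{eq:dp}
[\Delta p_j(t)]^+\le\Delta y_j(t).
\end{equation}
We also use $0\le\Delta F_j\le1$ and $\sum_jh_j^2\le\rho^2/3$.

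(a) In each slot $x\le\Delta z_1+\Delta F_1$. By \eqref{eq:running} and $\rho\ge2$,
\[
x(I)\le h_1+F_1(n)\le\rho/2+2\rho+1\le3\rho .
\]

(b) Checking the cases $z_j+x<0$, $0\le z_j+x\le h_j$ and $z_j+x>h_j$ shows that
\[
(z_j(t)+x(t))^2\ge z_j(t+1)^2+2h_j\Delta F_j(t).
\]
Since $h_j\Delta F_j=\rho^2\Delta y_j$ and $x^2\le1$, it follows that $z_jx\ge\frac12\Delta(z_j^2)+\rho^2\Delta y_j-\frac12$. Multiply by $p_j(t)$ and sum, using $\sum_jp_j\le1$:
\begin{equation}\label{eq:gain}
\sum_{t<n}\lambda(t)x(t)\ge\frac12\sum_j\sum_{t<n}p_j(t)\,\Delta(z_j^2)(t)+\rho^2\sum_{t<n}\langle p(t),\Delta y(t)\rangle-\frac n2 .
\end{equation}
Let $\mu=\min\{1,\max_jy_j(n)\}$. Summation by parts, $z_j(0)=0$, \eqref{eq:dp} and \eqref{eq:running} give
\[
\sum_{t<n}p_j(t)\,\Delta(z_j^2)(t)=p_j(n-1)z_j(n)^2-\sum_{t=1}^{n-1}\Delta p_j(t-1)\,z_j(t)^2\ge-h_j^2\,y_j(n-1)\ge-h_j^2\mu .
\]
So the first term on the right of \eqref{eq:gain} is at least $-\mu\rho^2/6$.

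For the second term, let $\mathcal P=\{p\ge0:\sum_jp_j\le1\}$ and
\[
\Phi(y)=\max_{p\in\mathcal P}\big\{\langle p,y\rangle-\tfrac12\|p\|^2\big\}.
\]
The gradient of $\Phi$ is the Euclidean projection onto $\mathcal P$, which is $1$-Lipschitz. At $y(t)$ this projection is the vector $p(t)$ of the algorithm. Hence
\[
\Phi(y(t+1))\le\Phi(y(t))+\langle p(t),\Delta y(t)\rangle+\tfrac12\|\Delta y(t)\|^2,\qquad\|\Delta y(t)\|^2\le\sum_j\frac{h_j^2}{\rho^4}\le\frac1{3\rho^2}.
\]
We have $\Phi(0)=0$. Putting weight $\mu$ on a largest score shows that $\Phi(y(n))\ge\mu^2/2$. The second term in \eqref{eq:gain} is thus at least $\rho^2\mu^2/2-n/6$. Altogether,
\[
\sum_{t<n}\lambda(t)x(t)\ge\rho^2\big(\mu^2/2-\mu/6\big)-n .
\]
The bracket is always at least $-1/72$. It equals $1/3$ when the epoch ends, since then $\mu=1$.

(c) Put $z_{J+1}=0$, $d_j=z_j-z_{j+1}$, $P_j=p_1+\dots+p_j$ and $f_j=P_jd_j$. Then $\lambda=\sum_{j=1}^Jf_j$. The buffer update is monotone in both content and size, so $d_j\ge0$ by induction. Hence $0\le f_j\le h_j$, and $f_j(0)=0$. As $h_J=1$, the term $f_J$ contributes at most $n$ to the exposure.

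For $j<J$,
\[
d_j(t+1)\le[z_j(t)+x(t)]^+-[z_{j+1}(t)+x(t)]^++\Delta F_{j+1}(t)\le d_j(t)+\Delta F_{j+1}(t).
\]
Writing $\Delta f_j(t)=P_j(t+1)\Delta d_j(t)+d_j(t)\Delta P_j(t)$ and using \eqref{eq:dp}, we get
\[
[\Delta f_j]^+\le\Delta F_{j+1}+h_j\sum_{l\le j}\Delta y_l .
\]
By \eqref{eq:running}, the upward variation of $f_j(0),\dots,f_j(n-1)$ is at most
\[
\rho^2/h_{j+1}+jh_j=(2\cdot4^j+j)\,h_j\le3\cdot4^jh_j .
\]
Lemma \ref{lem:layer} with $k=4^j$ now gives
\[
\sum_{t<n}f_j(t)x^\circ(t)\le4h_jV_{x^\circ}(4^j)=4\rho\,2^{-j}V_{x^\circ}(4^j).
\]
Summing over $j$ proves (c).
\end{proof}

Fix a queue, and write $\Gamma=\Gamma(V_{x^\circ})$ for the comparison schedule's net input to that queue over the whole horizon. Restricting a sequence to an epoch cannot increase its burst profile. Let $\rho=2^J$ be the scale of the epoch containing slot $T-1$. The epochs of scales $2,4,\dots,\rho/2$ are complete. Their squared scales sum to $(\rho^2-4)/3$, and all the scales sum to less than $2\rho$. Parts (a) and (b) give
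\begin{equation}\label{eq:total}
M\le6\rho,\qquad\sum_{t<T}\lambda(t)x(t)\ge\frac{\rho^2-4}9-\frac{\rho^2}{72}-T\ge\frac{\rho^2}{12}-2T .
\end{equation}
Part (c) gives
\[
\sum_{t<T}\lambda(t)x^\circ(t)\le8\rho\Gamma+T\le\frac{\rho^2}{18}+288\,\Gamma^2+T .
\]
Gain minus exposure is therefore at least
\[
\rho^2/36-288\,\Gamma^2-3T\ \ge\ M^2/1296-288\,\Gamma^2-3T .
\]
Summing over the queues and substituting in \eqref{eq:basic} proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:free}}\label{ap:free}
Fix a queue, and write $\Gamma=\Gamma(V_{x^\circ})$ and $G=\Gamma+\sqrt T$. The first scale $\rho_0$ lies in $[\sqrt T,2\sqrt T]$. Suppose that the horizon meets $m$ epochs, so the last scale is $\rho=2^{m-1}\rho_0$. Lemma \ref{lem:epoch}(a) again gives $M\le6\rho$.

Let $V_r$ be the burst profile of $x^\circ$ restricted to the $r$-th epoch. The epochs are disjoint, so $\sum_rV_r(k)\le V_{x^\circ}(mk)$. If $s\ge0$ is the least integer with $4^s\ge m$, then
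\[
\sum_r\Gamma(V_r)\le\sum_{j\ge0}2^{-j}V_{x^\circ}(4^{j+s})\le2^s\,\Gamma\le2\sqrt m\,\Gamma .
\]
Divide parts (b) and (c) of Lemma \ref{lem:epoch} by the scale of the epoch, and sum over epochs:
\[
\sum_{t<T}\frac{\lambda(t)}{\rho(t)}\big(x(t)-x^\circ(t)\big)\ge\frac{\rho-\rho_0}3-\frac\rho{72}-8\sqrt m\,\Gamma-\frac{2T}{\rho_0}\ge\frac\rho4-8\sqrt m\,G-3G .
\]
Let $\ell=\log_2(2G/\sqrt T)\ge1$. Then $m\le\ell+\log_2(\rho/G)\le\ell+\rho/G$, and so
\[
8\sqrt m\,G\le8G\sqrt\ell+8\sqrt{\rho G}\le8G\sqrt\ell+\rho/8+128G .
\]
The sum is therefore at least $\rho/8-139G\sqrt\ell\ge M/48-139G\sqrt\ell$. Finally, the choice of action gives
\[
\R_T(\alpha^\circ)+48c\sum_i\sum_{t<T}\frac{\lambda_i(t)}{\rho_i(t)}\big(x_i(t)-x_i^\circ(t)\big)\le0 .
\]
Substituting the bound for each queue proves the theorem, since $48\cdot139=6672$. \hfill$\square$

\section{Proof of Theorem \ref{thm:stoch}}\label{ap:stoch}
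Fix a queue. For each $l\ge0$ with $2^l\le T$, consider the dyadic blocks $[r2^l,(r+1)2^l)$ contained in the horizon. There are at most $n_l=T/2^l$ of them. Let $X_l\ge0$ be defined by $X_l^2=\sum_I([x^\circ(I)]^+)^2$, where the sum is over these blocks. The hypothesis gives
\[
(\E X_l^2)^{1/2}\le\sigma\sqrt{n_l}\,2^{lH}=\sigma T^Hn_l^{1/2-H}.
\]
Every interval is a disjoint union of dyadic blocks, with at most two of each length. So $k$ disjoint intervals use at most $\min\{2k,n_l\}$ blocks of length $2^l$, all distinct. By Cauchy--Schwarz,
\[
V_{x^\circ}(k)\le\sum_l\sqrt{\min\{2k,n_l\}}\ X_l .
\]
Substituting in \eqref{eq:Gamma}, we get, for an absolute constant $C$,
\[
\Gamma(V_{x^\circ})\le\sum_lX_l\sum_{j\ge0}\min\{\sqrt2,\ 2^{-j}\sqrt{n_l}\}\le C\sum_l(1+\log n_l)X_l .
\]
Minkowski's inequality now yields
\[
\big(\E\,\Gamma(V_{x^\circ})^2\big)^{1/2}\le C\sigma T^H\sum_l(1+\log n_l)\,n_l^{1/2-H}.
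\]
The numbers $n_l\ge1$ form a geometric progression and $H>1/2$, so the last sum is bounded by a constant depending only on $H$. Taking expectations in Theorem \ref{thm:main} and using $T\le\sigma^2T^{2H}$ completes the proof. \hfill$\square$

\end{document}
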